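# The Optimal Approximation Ratio of Fast G-optimal Graph Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast G-optimal subset selection chooses $M$ of the $N$ nodes of a graph, for bandwidth $K$, by minimizing the largest diagonal entry of the inverse of a sampled low-pass filter with shift $\mu$. In this paper, we determine how well this criterion can be minimized in polynomial time. We give an explicit ratio $\rho(N,K,M,\mu)$ that an exchange method attains up to a factor $1+\eta$. For $M\le K$, and for $K<M\le N/2$ with $\mu>0$, the ratio $\rho^{1-\varepsilon}$ is NP-hard to attain whenever $\rho$ grows polynomially in $N$. Under the exponential time hypothesis, $\rho$ is optimal in these ranges up to a polylogarithmic factor. For $M=K$ and $\mu=0$, the best ratio is $K^{2-o(1)}$ unless P = NP, even on unweighted graphs. We also prove a sharp node-wise inequality between this criterion and the classical G-criterion. It holds for every real Fourier basis and fails for complex ones.

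**Index Terms.** Graph signal processing, sampling theory, optimal experimental design, hardness of approximation.

## I. Introduction

Measurements on sensor, traffic and social networks are naturally modeled as signals on graphs. When such a signal is bandlimited, it can be recovered from a subset of the nodes, and the choice of the subset decides how strongly noise is amplified. Random methods draw nodes from a designed distribution [4]. Deterministic methods minimize a criterion from optimal experimental design (OED), such as the A-, D- or E-criterion [2], [3], usually by greedy search [5].

These criteria are stated in terms of Laplacian eigenvectors, which are expensive to compute. Wang, Cheung and Wang [6] rewrote the A-criterion in terms of a submatrix of the low-pass filter. Li, Wei, Wang, Lin and Shim [1] turned to worst-case errors. They proposed G-optimal design sampling (GOD), and a fast version (FAGOD) that minimizes the largest diagonal entry of the inverse of the filter submatrix. Their experiments favor FAGOD especially when the budget equals the bandwidth. However, no approximation ratio was given for its criterion.

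General OED theory does not supply one. The method of [7] needs a budget well above the bandwidth and a criterion that depends only on the information matrix, which the FAGOD criterion does not. At budget $K$, the A-criterion has a $K$-approximation and is APX-hard [8]. Maximizing the volume or the least singular value of a submatrix is NP-hard [9]. We know of no earlier approximability result for the FAGOD criterion.

Our contributions are as follows.

1. We determine the approximability of the FAGOD criterion. An exchange method attains an explicit ratio $\rho$, up to a factor $1+\eta$ (Theorem 1). For $M\le K$, and for $K<M\le N/2$ with $\mu>0$, no efficient method does substantially better once $\rho$ is large, under standard complexity assumptions (Theorem 2). At $M=K$ and $\mu=0$, the ratio $K^{2-\varepsilon}$ is already NP-hard.

2. We relate GOD to FAGOD at $M=K$ and $\mu=0$ (Theorem 3). Consider any node that can be either sampled or omitted. The least variance with which it can be predicted, times the least error that its own noise spreads to the other nodes, is at most $N-1$.

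The exchange method is the classical local maximum-volume search [10], [11]. The main new result is that it is essentially optimal for this criterion. Our reduction joins many copies of one hard path problem, an idea used for longest directed paths in [12]. Theorem 3 belongs to the family of length–width inequalities [14]. Its version with first powers is due to Fulkerson [13], whereas variances require second powers.

Section II fixes notation. Section III analyzes the exchange method, Section IV gives the lower bound, and Section V relates the two criteria. Section VI concludes, and the proofs are in the Appendix.

## II. Preliminaries

### A. Graph Signal Processing

Let $\mathbf L$ be the combinatorial Laplacian of an undirected graph with $N$ nodes and nonnegative weights. Its eigenvalues are $0=\lambda_0\le\dots\le\lambda_{N-1}$. Fix $1\le K<N$ with $\lambda_{K-1}<\lambda_K$, and let $\mathbf V_K$ contain the first $K$ orthonormal eigenvectors.

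**Definition 1.** The *band* $\mathcal B$ is the range of $\mathbf V_K$. The *low-pass filter* $\mathbf T=\mathbf V_K\mathbf V_K^\top$ is the orthogonal projector onto $\mathcal B$.

The band always contains the constant signal $\mathbf 1$.

**Table I. Notation**

| Description | Symbol |
|---|---|
| Sampling set and budget | $\mathcal S$, $M=\lvert\mathcal S\rvert$ |
| Row $i$ of $\mathbf V_K$, and the rows in $\mathcal S$ | $\mathbf v_i$, $\mathbf V_{\mathcal SK}$ |
| Principal submatrix of $\mathbf T$ | $\mathbf T_{\mathcal S}$ |
| $i$-th coordinate vector | $\mathbf e_i$ |
| Base-2 logarithm | $\log$ |

### B. Problem Formulation

For a rational shift $\mu\ge0$, the FAGOD criterion of [1] is
$$F(\mathcal S)=\max_{i\in\mathcal S}\big[(\mathbf T_{\mathcal S}+\mu\mathbf I)^{-1}\big]_{ii}.\tag{1}$$
We put $F=\infty$ if the matrix is singular, and require $\mu>0$ when $M>K$. Let $F^*$ be the minimum over sets of size $M$. An algorithm has *ratio* $\rho$ if its output always satisfies $F(\mathcal S)\le\rho F^*$. It receives both the graph and $\mathbf T$, which are rational in our hard instances.

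For $\mu=0$, the quantity $1/F(\mathcal S)$ is the least squared distance from a selected row to the span of the other selected rows. These distances also govern strong rank-revealing factorizations [10].

The ridge regression formula gives, for $\mu>0$,
$$\big[(\mathbf T_{\mathcal S}+\mu\mathbf I)^{-1}\big]_{ii}=\min_{\mathbf y\in\mathcal B}\Big(\|\mathbf y\|^2+\mu^{-1}\|\mathbf y_{\mathcal S}-\mathbf e_i\|^2\Big).\tag{2}$$
For $\mu=0$ and invertible $\mathbf T_{\mathcal S}$, the penalty becomes the constraint $\mathbf y_{\mathcal S}=\mathbf e_i$. In the other direction, Cauchy–Schwarz gives, for every nonzero $\mathbf x$ supported in $\mathcal S$,
$$F(\mathcal S)\ge\frac{\|\mathbf x\|_\infty^2}{\mathbf x^\top\mathbf T\mathbf x+\mu\|\mathbf x\|^2}.\tag{3}$$

### C. Guarantees Based on Supermodularity

Theorem 1 of [1] states that the related function
$$g(\mathcal S)=\max\operatorname{diag}(\mathbf V_{\mathcal SK}^\top\mathbf V_{\mathcal SK}+\mu\mathbf I)^{-1}$$
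is $\alpha$-supermodular with $\alpha>0$. We cannot use this statement, because it fails on the three-node path with $K=2$.

There, the middle node has row $(1/\sqrt3,0)$ and an end node has row $(1/\sqrt3,1/\sqrt2)$. Adding the middle node to the empty set leaves $g=1/\mu$. Adding it to the end node strictly lowers the first diagonal entry, which was the strictly larger one. Hence no $\alpha>0$ is possible.

## III. An Exchange Method for the FAGOD Criterion

### A. The Algorithm

Put $\mathbf H=\mathbf T+\mu\mathbf I$. For a set $\mathcal J$ with $\mathbf H_{\mathcal J}$ invertible, define the Schur complement
$$\mathbf R^{\mathcal J}=\mathbf H-\mathbf H_{:,\mathcal J}\mathbf H_{\mathcal J}^{-1}\mathbf H_{\mathcal J,:}.$$

**Algorithm 1** (input: $\mathbf T$, $M$, $\mu$ and $0<\eta\le1$)

1. Start from $\mathcal S=\emptyset$. Add a node $l$ maximizing $\mathbf R^{\mathcal S}_{ll}$, and repeat until $|\mathcal S|=M$.
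2. While some $i\in\mathcal S$ and $l\notin\mathcal S$ satisfy $\mathbf R^{\mathcal S\setminus i}_{ll}>(1+\eta)\mathbf R^{\mathcal S\setminus i}_{ii}$, replace $i$ by $l$.
3. Return $\mathcal S$.

Like FAGOD, the algorithm reads only entries of the filter.

### B. Performance Analysis

Define
$$\theta=\begin{cases}\dfrac{K-M+1}{N-M+1},&M\le K,\\[2mm]\dfrac{M-K}{M},&M>K,\end{cases}\qquad\quad \lambda=\mu+\theta,$$
and
$$\rho=\begin{cases}\min\left\{\dfrac{1+\mu}{\lambda},\ M^2\right\},&M\ne K,\\[3mm]\min\left\{\dfrac{1+\mu}{\lambda},\ \dfrac{M(\mu+M/N)}{\lambda}\right\},&M=K.\end{cases}\tag{4}$$

**Theorem 1.** Algorithm 1 uses $O(\eta^{-1}NM^3\log 2M)$ arithmetic operations and has ratio $(1+\eta)\rho$. If $M>K$, every set of size $M$ has ratio $\rho$.

*Proof.* See Appendix A.

For $M=K$ and $\mu=0$, we have $\rho\le\min\{K^2,N-K+1\}$. This looks weak beside the ratio $K$ known for the A-criterion. The next section shows that it is the correct order.

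## IV. Limits of Efficient Subset Selection

### A. The Main Theorem

The exponential time hypothesis (ETH) asserts that 3-SAT has no algorithm with running time subexponential in the number of variables [18].

**Theorem 2.** Let $K$, $M$ and $\mu$ be functions of $N$ computable in time polynomial in $N$. Suppose that, for every large $N$, either $M\le K$, or $K<M\le N/2$ and $\mu>0$.

1. If $\rho\ge N^\delta$ for a fixed $\delta>0$ and all large $N$, then attaining ratio $\rho^{1-\varepsilon}$ is NP-hard for every fixed $0<\varepsilon<1$.
2. If $\rho\ge(\log N)^{10}$ for all large $N$, then under ETH no polynomial-time algorithm has ratio $\rho/(\log N)^{10}$.

Both statements hold for complete graphs with weights in $[1/2,3/2]$.

*Proof.* See Appendix C.

The theorem applies to each such choice of parameters separately. Together with Theorem 1, it shows that above the bandwidth an arbitrary set already has essentially the best worst-case ratio, provided $\rho$ is large.

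**Corollary 1.** Let $M=K$ and $\mu=0$. For every fixed $\varepsilon>0$, the ratios $K^{2-\varepsilon}$ and $N^{1-\varepsilon}$ are NP-hard to attain. The first is NP-hard even on connected simple unweighted graphs.

*Proof.* See Appendix D.

### B. The Construction Behind the Theorem

A *circuit* of a matrix is a nonzero kernel vector with inclusion-minimal support. By (3), a set is poor if it supports a nearly dependent vector with a dominant entry. We build a matrix whose circuits all have such an entry, unless a given directed graph has a Hamiltonian path.

Let $\mathcal D$ be a simple directed graph with $n\ge2$ vertices, a connected underlying graph and two distinguished vertices $s,t$. Let $\mathbf D$ be its incidence matrix (outflow minus inflow) with row $t$ removed.

Take a complete binary tree of depth $h\ge1$ with $m=2^{h+1}-1$ nodes, and write $j^-$ for the parent of $j$. Each tree node $j$ owns a scalar variable $a_j$. Each non-root node also owns a vector $\mathbf f^j$ indexed by the arcs of $\mathcal D$, and imposes
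$$\mathbf D\mathbf f^j=a_j\mathbf e_s,\qquad a_{j^-}=a_j+3\big((n-1)a_j-\mathbf 1^\top\mathbf f^j\big).\tag{5}$$
Let $\mathbf W$ be the matrix of this homogeneous system. It has $r=(m-1)n$ rows and $c\le mn^2$ columns. Put $b=r+1$.

Suppose $\mathbf f^j$ sends $a_j$ units along one $s$–$t$ path, where an arc traversed backwards carries $-a_j$. Then $a_{j^-}=\kappa a_j$. Here $\kappa=1$ for a directed Hamiltonian path, and $\kappa\ge4$ for every other path. Without a Hamiltonian path, amplitudes therefore decay faster than the tree branches.

**Proposition 1.** The matrix $\mathbf W$ has rank $r$, and the following hold.

1. Suppose $\mathcal D$ has a directed Hamiltonian $s$–$t$ path. Then there is a set $\mathcal I$ of $b$ columns such that, for each $i\in\mathcal I$, some $\mathbf y^i$ in the row space of $\mathbf W$ satisfies
$$\mathbf y^i_{\mathcal I}=\mathbf e_i-\mathbf 1/b,\qquad\|\mathbf y^i\|^2\le\Lambda:=33n^4(h+1).$$
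2. Otherwise, every circuit $\mathbf x$ of $\mathbf W$ satisfies $\|\mathbf x\|_1\le2n^2\|\mathbf x\|_\infty$.

*Proof.* See Appendix B.

Both bounds are nearly independent of the size of the tree. This is what allows the gap to match (4).

## V. Relation Between GOD and FAGOD

Let $M=K$ and $\mu=0$. Call $\mathcal S$ a *uniqueness set* if $\mathbf V_{\mathcal SK}$ is invertible. For $i\in\mathcal S$, let $\phi_i^{\mathcal S}\in\mathcal B$ equal one at $i$ and zero on the rest of $\mathcal S$. For a node $v$, define
$$G_v=\min_{\mathcal S\not\ni v}\ \mathbf v_v(\mathbf V_{\mathcal SK}^\top\mathbf V_{\mathcal SK})^{-1}\mathbf v_v^\top,\qquad F_v=\min_{\mathcal S\ni v}\big[\mathbf T_{\mathcal S}^{-1}\big]_{vv}-1,$$
where the minima range over uniqueness sets.

Thus $G_v$ is the least prediction variance at $v$, the quantity controlled by the first form of GOD in [1]. By (2), $F_v$ is the least total error that unit noise at $v$ causes at the other nodes.

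The maximum-volume bounds [11] for these two quantities are $K$ and $N-K$ when $v$ lies on the appropriate side of a maximum-volume set. Their product can be of order $N^2$. The true bound is linear.

**Theorem 3.** Let $\mathbf V_K$ be any real $N\times K$ matrix with orthonormal columns. Suppose $v$ lies in some uniqueness set and outside some other. Then
$$G_vF_v\le N-1.\tag{6}$$
More generally, for all $p\ge1$ and positive weights $l_j,w_j$, there are uniqueness sets $\mathcal S\not\ni v$ and $\mathcal S'\ni v$ with
$$\Big(\sum_{i\in\mathcal S}l_i|\phi_i^{\mathcal S}(v)|^p\Big)\Big(\sum_{j\ne v}w_j|\phi_v^{\mathcal S'}(j)|^p\Big)\le\sum_{j\ne v}l_jw_j.\tag{7}$$

*Proof.* See Appendix E.

For $K=1$, equality holds in (6) on every connected graph. The field matters. Let $\zeta=e^{2\pi\mathrm i/3}$, and consider the complex signals with $y_v=\alpha$ and $y_j=\alpha+\beta\zeta^j$ for $j=1,2,3$. Then $G_v=2/3$ and $F_v=6$, so $G_vF_v=4>3$.

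Goreinov, Tyrtyshnikov and Zamarashkin [11] conjectured that every real $\mathbf V_K$ has a uniqueness set with $\|\mathbf V_{\mathcal SK}^{-1}\|^2\le N$. This is proved for $K=2$ [16], and its complex analogue is false [17].

The conjecture would imply (6). Replace row $v$ by $k$ copies of $\sqrt z\,\mathbf v_v$, where $z=(1+\varepsilon)/G_v$, and orthonormalize. A set with no copy has squared inverse norm at least $k(1+\varepsilon)$. A set with a copy has at least $k+F_v/z$. Comparing with $k+N-1$, and letting $k\to\infty$ and then $\varepsilon\to0$, gives (6). Theorem 3 proves this consequence unconditionally for every $K$. It does not prove the conjecture.

## VI. Conclusion

We have determined the polynomial-time approximability of the FAGOD criterion, up to a polylogarithmic factor under ETH, for all $M\le K$ and for $K<M\le N/2$ with $\mu>0$. Local volume maximization attains the optimal order. We have also proved a sharp node-wise inequality between the GOD and FAGOD criteria for real bases.

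Our lower bound needs $\rho$ to grow, so it says nothing about a fixed positive shift such as the value $\mu=1/99$ used in the experiments of [1]. Our hard graphs are dense. The best ratio for a fixed shift, for sparse graphs, and for the Fourier-coefficient criterion $g$ is not settled here.

## Appendix A. Proof of Theorem 1

The matrix $\mathbf R^{\mathcal J}$ is positive semidefinite, vanishes on the rows in $\mathcal J$, and differs from $\mathbf H$ by a matrix of rank $|\mathcal J|$. Let $\sigma_j$ denote the $j$-th largest eigenvalue. Weyl's inequality gives, for every $M$-set $\mathcal O$ and $|\mathcal J|<M$,
$$\sigma_{|\mathcal J|+1}(\mathbf H_{\mathcal O})\le\operatorname{Tr}\mathbf R^{\mathcal J}_{\mathcal O}\le M\max_l\mathbf R^{\mathcal J}_{ll}.\tag{8}$$

*Running time.* We have $\det\mathbf H_{\mathcal J\cup l}=\mathbf R^{\mathcal J}_{ll}\det\mathbf H_{\mathcal J}$. Multiplying (8) over the greedy steps shows that Step 1 reaches at least $M^{-M}$ times the largest determinant, which is positive. Each exchange gains a factor $1+\eta$, so there are $O(\eta^{-1}M\log2M)$ exchanges. All tests in one round take $O(NM^2)$ operations, by the identity
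$$\mathbf R^{\mathcal S\setminus i}_{ll}=\mathbf R^{\mathcal S}_{ll}+\frac{(\mathbf H_{l,\mathcal S}\mathbf H_{\mathcal S}^{-1})_i^2}{[\mathbf H_{\mathcal S}^{-1}]_{ii}}.$$

*The case $M\le K$.* Let $i$ attain the maximum in (1) for the output $\mathcal S$, and put $\mathcal J=\mathcal S\setminus i$. Then $\mathbf R^{\mathcal J}_{ii}=1/F(\mathcal S)$, and the stopping rule gives
$$\max_l\mathbf R^{\mathcal J}_{ll}\le(1+\eta)/F(\mathcal S).$$
An optimal set $\mathcal O$ has $\sigma_M(\mathbf H_{\mathcal O})\ge1/\operatorname{Tr}\mathbf H_{\mathcal O}^{-1}\ge1/(MF^*)$. Hence (8) yields $F(\mathcal S)\le(1+\eta)M^2F^*$.

Weyl's inequality also gives
$$\operatorname{Tr}\mathbf R^{\mathcal J}\ge\sum_{j\ge M}\sigma_j(\mathbf H)=(N-M+1)\lambda.$$
At most $N-M+1$ diagonal entries are nonzero, so $F(\mathcal S)\le(1+\eta)/\lambda$. Always $F^*\ge1/(1+\mu)$, which gives the first term in (4).

If $M=K$, the unit signal $\mathbf 1/\sqrt N$ has energy $M/N$ on $\mathcal O$. Since $\mathbf V_{\mathcal OK}$ is square, $\sigma_M(\mathbf H_{\mathcal O})\le\mu+M/N$. Thus $F^*\ge1/(M(\mu+M/N))$, which gives the remaining term.

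*The case $M>K$.* Every $\mathbf T_{\mathcal S}$ has rank at most $K$ and norm at most one. Therefore
$$\frac1\mu\ge F(\mathcal S)\ge\frac1M\Big(\frac{M-K}{\mu}+\frac K{1+\mu}\Big)=\frac{\lambda}{\mu(1+\mu)}.$$
Every set has ratio $(1+\mu)/\lambda$. This number is at most $M$, so it equals $\rho$. ∎

## Appendix B. Proof of Proposition 1

*Rank.* Fix a spanning tree of $\mathcal D$ and arbitrary right-hand sides for the system. Work down the binary tree, using only flows on the spanning tree. The first equation of (5) determines $\mathbf f^j$ as an affine function of $a_j$. In the second equation, $a_j$ then has a coefficient $\kappa\ge1$, so we can solve for it. Hence $\mathbf W$ is onto.

*Part 1.* Let $\mathcal I$ consist of all the $a_j$ and the arcs of the Hamiltonian path in each $\mathbf f^j$. Then $|\mathcal I|=m+(m-1)(n-1)=b$. By (5), a kernel vector supported in $\mathcal I$ is constant on $\mathcal I$. The vector $\mathbf e_i-\mathbf 1/b$ is orthogonal to constants, so it is the restriction of some $\mathbf y^i$ in the row space.

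Consider a column $l\notin\mathcal I$. It is an off-path arc owned by a tree node $j$, say of depth $k$. Let $\mathbf z$ be the signed cycle formed by this arc and the path, with $z_l=1$. Put $\gamma=\mathbf 1^\top\mathbf z$, so that $|\gamma|\le n$. Let $\mathcal I_j\subset\mathcal I$ be the columns owned by the subtree of $j$, including $j$.

Substitution in (5) shows that
$$\mathbf x=\mathbf z+3\gamma\mathbf 1_{\mathcal I_j}$$
is a kernel vector. Its entries on $\mathcal I$ are supported in $\mathcal I_j$ and are at most $4n$ in absolute value. Moreover,
$$\frac{|\mathcal I_j|}{b}\le\frac{2^{h+1-k}-1}{2^{h+1}-2}\le2^{-k}.$$
Since $\mathbf y^i\perp\mathbf x$,
$$|y^i_l|\le4n\big(\mathbb 1[i\in\mathcal I_j]+2^{-k}\big).$$
At most $h$ non-root nodes $j$ have $i\in\mathcal I_j$. There are $2^k$ nodes of depth $k$, each owning at most $n^2$ arcs. Hence
$$\|\mathbf y^i\|^2\le1+32n^4\Big(h+\sum_{k\ge1}2^{-k}\Big)\le\Lambda.$$

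*Part 2.* Let $\mathbf x$ be a circuit. Let $j_0$ be the deepest tree node whose subtree owns its entire support. We claim that each strict descendant $j$ of $j_0$ satisfies
$$|a_j|\le|a_{j^-}|/4,\qquad|a_j|+\|\mathbf f^j\|_1\le n|a_{j^-}|/3.\tag{9}$$

First suppose that the support of $\mathbf f^j$ contains no undirected cycle, counting two opposite arcs as a cycle. Then either $a_j=0$ and $\mathbf f^j=\mathbf 0$, or $\mathbf f^j$ is $a_j$ times a signed $s$–$t$ path. That path is not a directed Hamiltonian path, so $\kappa\ge4$. In both cases (9) follows.

Now suppose that the support contains a signed cycle $\mathbf z$, and put $\gamma=\mathbf 1^\top\mathbf z$. If $\gamma=0$, then $\mathbf z$ is a kernel vector. Minimality would place the support of $\mathbf x$ in the subtree of $j$, contrary to the choice of $j_0$. So $\gamma$ is a nonzero integer.

Restrict $\mathbf x$ to the subtree of $j$ and add $a_{j^-}\mathbf z/(3\gamma)$. The resulting vector satisfies all equations (5). Its support lies in the support of $\mathbf x$ and in the subtree of $j$. By minimality it must be zero. Thus $a_j=0$ and $\mathbf f^j=-a_{j^-}\mathbf z/(3\gamma)$, which proves (9).

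By the first inequality in (9), the sum of $|a_j|$ over the subtree of $j_0$ is at most $2|a_{j_0}|$. By the second, the strict descendants contribute at most $4n|a_{j_0}|/3$ to $\|\mathbf x\|_1$. The node $j_0$ owns at most $n^2-n+1$ columns. Altogether, $\|\mathbf x\|_1\le2n^2\|\mathbf x\|_\infty$. ∎

## Appendix C. Proof of Theorem 2

The theorem follows from a gap lemma.

**Lemma 1.** There is an absolute constant $C$ with the following property. Let $N,K,M,\mu$ lie in one of the two ranges of Theorem 2, with $\rho\ge36n^4$. From $\mathcal D$, one can construct in polynomial time a graph on $N$ nodes, its filter $\mathbf T$ and a number $\xi>0$ such that:

1. if $\mathcal D$ has a directed Hamiltonian $s$–$t$ path, then $F^*\le Cn^8(\log N)\,\xi/\rho$;
2. otherwise, $F^*\ge\xi$.

*Proof.* We proceed in four steps.

**i. Parameters.** From (4) and $\rho\ge36n^4$, we obtain
$$\rho\le M^2,\qquad\theta\le1/\rho,\qquad\mu\le1,\qquad\lambda\le2/\rho.$$

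If $M\le K$, set $q=1$, $d=K-M$ and $U=\min\{M,(N-M)/2\}$. In this case
$$(N-M)/2\ge(d+1)/(3\theta)\ge\rho/3.\tag{10}$$
If $M>K$, set $q=M-K+1$, $d=0$ and $U=M/q$. In this case $U\ge1/(2\theta)\ge\rho/2$.

In both cases $U\ge\sqrt\rho\ge6n^2$. Choose the largest $h$ with $mn^2\le U$. Then $h\ge1$, $b\le c\le U$ and $b\ge m>U/(3n^2)$. Also $\Lambda\le33n^4\log N$.

**ii. The graph.** Divide the $N$ nodes into three groups:

- a core $\mathcal C$, consisting of $q$ copies of the column set of $\mathbf W$;
- $u=M-qb\ge0$ single nodes;
- padding blocks $\mathcal Z_0,\dots,\mathcal Z_d$.

There are $N-M-q(c-b)$ padding nodes. For $M>K$ this number is positive, since $qc\le M\le N/2$. For $M\le K$ it is at least $(d+1)/(3\theta)$, by (10).

If $d=0$, put all padding nodes in $\mathcal Z_0$. Otherwise take $|\mathcal Z_0|=\lfloor1/(3\lambda)\rfloor$, and make every other block at least as large. For $M\le K$, every block then has at least $1/(6\lambda)$ nodes.

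Let $\mathcal B$ be spanned by the following signals:

- the rows of each copy of $\mathbf W$, extended by zero;
- the indicator of $\mathcal C\cup\mathcal Z_0$;
- the indicators of $\mathcal Z_1,\dots,\mathcal Z_d$ and of the single nodes.

They are independent, so $\dim\mathcal B=qr+1+d+u=K$. Moreover, $\mathbf 1\in\mathcal B$. Let $\mathbf T$ be the rational projector onto $\mathcal B$, and set
$$\mathbf L=(N\mathbf I-\mathbf 1\mathbf 1^\top)+(\mathbf I-\mathbf T).$$
This is the Laplacian of the complete graph with weights $1+\mathbf T_{ij}\in[1/2,3/2]$. Its eigenvalues are $0$ on $\mathbf 1$, $N$ on $\mathcal B\cap\mathbf 1^\perp$, and $N+1$ on $\mathcal B^\perp$. Hence its band is $\mathcal B$. (Realizing a prescribed eigenspace in this way is a known device; see [19].)

Put
$$\xi=\frac1{28n^4\lambda}\quad(M\le K),\qquad\xi=\frac1{4n^2\mu}\quad(M>K).$$

**iii. No Hamiltonian path.** Let $|\mathcal S|=M$, and suppose first that $M\le K$.

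If $\mathcal S$ contains a padding node $i$, then $\mathbf T_{ii}\le6\lambda$, because all signals in $\mathcal B$ are constant on its block. By (3), $F(\mathcal S)\ge1/(7\lambda)\ge\xi$.

Otherwise $\mathcal S$ contains at least $r+1$ core nodes, so it supports a circuit $\mathbf x$ of $\mathbf W$. If $\mathbf y\in\mathcal B$ has value $y_0$ on $\mathcal Z_0$, then $\mathbf x^\top\mathbf y=y_0\mathbf 1^\top\mathbf x$ and $y_0^2|\mathcal Z_0|\le\|\mathbf y\|^2$. Thus $\mathbf x^\top\mathbf T\mathbf x\le6\lambda\|\mathbf x\|_1^2$. Proposition 1 and (3) give $F(\mathcal S)\ge\xi$.

Now suppose $M>K$. Then $\mathcal S$ contains at least $qr+2$ nodes of $\mathcal C\cup\mathcal Z_0$. These support a nonzero $\mathbf x\perp\mathcal B$, which we choose with minimal support.

Let $\widetilde{\mathbf W}$ be the direct sum of the $q$ copies of $\mathbf W$, with zero columns for $\mathcal Z_0$. Its circuits all satisfy the bound in Proposition 1(2). Its kernel vectors supported within $\operatorname{supp}\mathbf x$ form a space of dimension at most two, since those with zero sum are multiples of $\mathbf x$.

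The vectors in this space that agree in sign with $\mathbf x$, with zeros allowed, form a pointed cone. The extreme rays of this cone are circuits [15]. So $\mathbf x$ is a sum of at most two circuits without cancellation, and $\|\mathbf x\|_1\le4n^2\|\mathbf x\|_\infty$. Since $\mathbf T\mathbf x=\mathbf 0$ and $\|\mathbf x\|^2\le\|\mathbf x\|_1\|\mathbf x\|_\infty$, inequality (3) gives $F(\mathcal S)\ge\xi$.

**iv. A Hamiltonian path exists.** Let $\mathcal S$ consist of the single nodes and the $q$ copies of $\mathcal I$. The diagonal entry of a single node is at most one. For a core node $i$, using $\mathbf y^i$ in (2) gives
$$F(\mathcal S)\le\Lambda+1/(b\mu)\qquad(\mu>0).\tag{11}$$
If $M\le K$, the signal $\mathbf y^i+\mathbf 1_{\mathcal C\cup\mathcal Z_0}/b$ interpolates $\mathbf e_i$ exactly. Therefore, for every $\mu\ge0$,
$$F(\mathcal S)\le2\Lambda+2(c+|\mathcal Z_0|)/b^2.\tag{12}$$

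*If $M>K$,* then $b\ge\rho/(6n^2)$ and $\mu\le2/\rho$. By (11),
$$F(\mathcal S)\le(2\Lambda+6n^2)/(\mu\rho).$$

*If $M<K$,* then $c/b^2\le n^2$, $|\mathcal Z_0|\le1/\lambda$ and $b^2\ge\rho/(9n^4)$. By (12) and $\lambda\rho\le2$,
$$F(\mathcal S)=O\big(\Lambda/(\lambda\rho)\big).$$

*If $M=K$,* then $c+|\mathcal Z_0|=N-M+b\le2/\theta$. Combining (11) and (12),
$$F(\mathcal S)\le2\Lambda+\frac8{\theta b^2+\mu b}.$$
When $U=M$, the inequality $\theta\ge1/N$ gives
$$\theta b^2+\mu b\ge\frac{M(M/N+\mu)}{9n^4}\ge\frac{\lambda\rho}{9n^4}.$$
When $U=(N-M)/2$, inequality (10) gives
$$\theta b^2\ge\frac1{81n^4\theta}\ge\frac{\lambda\rho}{162n^4}.$$
Again $F(\mathcal S)=O(\Lambda/(\lambda\rho))$.

In every case, $F(\mathcal S)=O(n^8(\log N)\,\xi/\rho)$. ∎

*Proof of Theorem 2.* Deciding whether a directed Hamiltonian $s$–$t$ path exists is NP-hard. Under ETH, it has no $2^{o(n)}$-time algorithm [18], [20]. Disconnected instances are trivially negative.

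For part 1, take $N=n^k$ with a constant integer $k>9/(\delta\varepsilon)$. For large $n$, we have $\rho\ge36n^4$ and $\rho^\varepsilon>Cn^8\log N$. By Lemma 1, an algorithm of ratio $\rho^{1-\varepsilon}$ returns a set with $F(\mathcal S)<\xi$ exactly when the path exists.

For part 2, take $\log N=\lceil n^{0.95}\rceil$. For large $n$, we have $\rho\ge36n^4$ and $(\log N)^9>Cn^8$. The same test would decide the path problem in time $2^{O(n^{0.95})}$. ∎

## Appendix D. Proof of Corollary 1

Take $M=K=\lfloor\sqrt N\rfloor$ and $\mu=0$. Then $\rho=\Theta(K^2)=\Theta(N)$, so Theorem 2 gives both ratios.

It remains to remove the weights. Replace each spanning signal $\mathbf g$ from Appendix C by $N\mathbf g-(\mathbf 1^\top\mathbf g)\mathbf 1$, and let $\mathbf Q$ be the sum of the outer products of these vectors. It is a positive semidefinite integer matrix with polynomially bounded entries and range $\mathcal B\cap\mathbf 1^\perp$.

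Put $k=1+\max|\mathbf Q_{ij}|$ and
$$\mathbf L_0=k(N\mathbf I-\mathbf 1\mathbf 1^\top)-\mathbf Q.$$
This is a Laplacian with integer weights $w_{ij}=k+\mathbf Q_{ij}\in[1,2k-1]$. Its eigenvalues are below $kN$ on $\mathcal B$ and equal to $kN$ on $\mathcal B^\perp$.

Replace each node by a clique of size $R=2kN$, and join cliques $i$ and $j$ by a $w_{ij}$-regular bipartite graph. The new graph is simple, connected and of polynomial size. Its Laplacian acts as $\mathbf L_0$ on signals that are constant on cliques. On their orthogonal complement, its eigenvalues are at least $R$.

The new filter therefore has entries $\mathbf T_{ij}/R$. A set with two nodes in one clique has $F=\infty$. Every other value of $F$ is multiplied by $R$, so the gap is unchanged. ∎

## Appendix E. Proof of Theorem 3

All vectors below are indexed by the nodes other than $v$. Define the nonempty affine spaces
$$\mathcal X=\Big\{\mathbf x:\sum_{i\ne v}x_i\mathbf v_i=\mathbf v_v\Big\},\qquad\mathcal Y=\{(y_i)_{i\ne v}:\mathbf y\in\mathcal B,\ y_v=1\}.$$
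Then $\mathbf x^\top\mathbf y=1$ for all $\mathbf x\in\mathcal X$ and $\mathbf y\in\mathcal Y$.

Call a point of either space *basic* if no other point of that space is supported within its support. There are finitely many basic points.

A basic $\mathbf x$ uses independent rows. Extending them to a uniqueness set $\mathcal S\not\ni v$ gives $x_i=\phi_i^{\mathcal S}(v)$. For a basic $\mathbf y$, the rows at its zeros together with $\mathbf v_v\ne\mathbf 0$ span $\mathbb R^K$. Hence $\mathbf y$ is the restriction of $\phi_v^{\mathcal S'}$ for a uniqueness set $\mathcal S'\ni v$. It therefore suffices to find basic points satisfying (7).

**i. Decompositions with common signs.** For a positive vector $\boldsymbol\omega$, let $\mathbf x(\boldsymbol\omega)$ minimize $\sum_i\omega_ix_i^2$ over $\mathcal X$, with minimum $R(\boldsymbol\omega)>0$.

By optimality, $(\omega_ix_i(\boldsymbol\omega))_i$ is the restriction of a signal in $\mathcal B$. Pairing it with $\mathbf x(\boldsymbol\omega)$ shows that its value at $v$ is $R(\boldsymbol\omega)$. Thus
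$$y_i(\boldsymbol\omega)=\omega_ix_i(\boldsymbol\omega)/R(\boldsymbol\omega)\tag{13}$$
defines a point of $\mathcal Y$ with the same signs. Both points depend continuously on $\boldsymbol\omega$.

Consider the points of $\mathcal X$ in which each entry is zero or has the sign of the corresponding entry of $\mathbf x(\boldsymbol\omega)$. They satisfy $\sum_i|x_i||y_i(\boldsymbol\omega)|=1$, so they form a bounded polytope. Its extreme points are basic. Hence there is a distribution $P$ on basic points with
$$\mathbb E_P\mathbf x=\mathbf x(\boldsymbol\omega),\qquad\mathbb E_P|x_i|=|x_i(\boldsymbol\omega)|\quad\text{for all }i.\tag{14}$$
Let $\mathcal P(\boldsymbol\omega)$ be the set of all such distributions. It is nonempty and convex, and it has a closed graph. The same argument defines $\mathcal Q(\boldsymbol\omega)$ for $\mathcal Y$.

**ii. A fixed point.** For arbitrary distributions $P,Q$ on the basic points, put
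$$A_i=\mathbb E_P|x_i|^p,\quad A_i'=\mathbb E_P|x_i|,\quad B_i=\mathbb E_Q|y_i|^p,\quad B_i'=\mathbb E_Q|y_i|.$$
Choose $\tau\ge1$ such that every nonzero entry $z$ of a basic point satisfies $|z|^{p-1}\in[1/\tau,\tau]$.

Let $\Omega(P,Q)$ be the set of $\boldsymbol\omega$ in the box $\tau^{-2}\le\omega_iw_i/l_i\le\tau^2$ that satisfy
$$\omega_i\,w_iB_i\,A_i'=l_iA_i\,B_i'\quad\text{for all }i.\tag{15}$$
If $A_i'B_i'>0$, the $i$-th equation has one solution, and it lies in the box. Otherwise both sides vanish. So $\Omega(P,Q)$ is nonempty and convex, with a closed graph.

Kakutani's theorem [21] states that a correspondence from a nonempty compact convex subset of Euclidean space to itself, with nonempty convex values and a closed graph, has a fixed point. It yields a triple with
$$\boldsymbol\omega\in\Omega(P,Q),\qquad P\in\mathcal P(\boldsymbol\omega),\qquad Q\in\mathcal Q(\boldsymbol\omega).$$
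Write $R=R(\boldsymbol\omega)$. By (13) and (14), $B_i'=\omega_iA_i'/R$. Hence (15) gives
$$l_iA_i=R\,w_iB_i.\tag{16}$$
This also holds when $A_i'=0$, since both sides then vanish.

**iii. The inequality.** Draw $\mathbf x\sim P$ and $\mathbf y\sim Q$ independently. By (13) and (14), every product $x_iy_i$ is nonnegative. These products sum to one, so
$$\sum_iA_iB_i=\mathbb E\sum_i(x_iy_i)^p\le1.$$
By (16) and Cauchy–Schwarz,
$$\Big(\sum_il_iA_i\Big)\Big(\sum_iw_iB_i\Big)=\Big(\sum_i\sqrt{l_iw_i}\sqrt{A_iB_i}\Big)^2\le\sum_il_iw_i.$$
Some pair of basic points does at least as well as these averages, which proves (7). Taking $p=2$ and unit weights gives (6). ∎
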